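\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\bt}{\mathbf t}
\newcommand{\be}{\mathbf e}

\title{Short range correlations of any number of critical points\\ in random gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $n$-point correlation function of the critical points of a smooth homogeneous gaussian field whose derivatives at a point are nondegenerate. For every $n$ and every dimension $d$, we prove that it obeys a power law when a configuration of generic shape shrinks to a point. We give the exponent in closed form and the amplitude as a finite, positive integral. We do the same for clusters of minima when $n\le d(d+1)/2+1$. In three dimensions, generic clusters of critical points attract exactly for $n=2,3,5,6,11$, are neutral for $n=4$, and repel for all other $n$.
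\end{abstract}

\section{Introduction}

The critical points of a gaussian field model the glints on a sea surface \cite{LH}, the sites where cosmic structure forms \cite{BBKS}, and the equilibria of a disordered energy landscape \cite{Fy}. In each setting one would like to know how often several of them are found close together.

For two points, Klein and Agam \cite{KA} derived the asymptotics of the correlation function at both long and short range. At a small distance $r$ in $d$ dimensions they found
\begin{equation}\label{eq:KA}
\cC(r)\propto r^{2-d}\ \text{ for all critical points},\qquad
\cC(r)\propto r^{5-d}\ \text{ for minima}.
\end{equation}
Rigorous proofs of the first law for isotropic fields are due to Beliaev, Cammarota and Wigman in the plane \cite{BCW1,BCW2}, and to Aza\"\i s and Delmas in any dimension \cite{AD}. These papers also bound the correlations of extrema. Ladgham and Lachi\`eze-Rey \cite{LL} found the exact order of the repulsion between two extrema, and between two saddles, in the plane. Less is available for more than two points. On the line, the behaviour near the diagonal follows from the work of Ancona and Letendre on zeros \cite{AL}. In higher dimensions all correlation functions are known to be locally integrable \cite{GS,AGLS}, but these results do not give their exponents.

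Here we extend the short range law (\ref{eq:KA}) to $n$ points. Let $\phi$ be a homogeneous gaussian field on $\R^d$ with zero mean and Hessian matrix $H$. Isotropy is not needed. We call $\phi$ \emph{regular of order $m$} if its realizations are $C^{m+1}$ and its distinct partial derivatives of orders $1,\dots,m$ at a point have an invertible covariance matrix. A smooth field is regular of every order unless its spectral measure is carried by an algebraic hypersurface. The field with covariance $e^{-r^2/2}$ is an example. Monochromatic random waves are not regular of order $3$, and are not covered.

For a configuration $X=(x_1,\dots,x_n)$ of distinct points, the correlation function is given by the Kac--Rice formula \cite{AW}:
\begin{equation}\label{eq:KR}
\cC_n(X)=\E\prod_{i=1}^n\delta\big(\nabla\phi(x_i)\big)\,w_i\big(H(x_i)\big).
\end{equation}
The right side means the joint density of the gradients at zero, times the conditional expectation of the weights. The \emph{unsigned} function $\cC_n^{\rm us}$ has $w_i(H)=|\det H|$. The function $\cC_n^{\min}$ for \emph{minima} has $w_i(H)=\det H$ if $H$ is positive definite, and $w_i(H)=0$ otherwise. Put
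\begin{equation}\label{eq:beta}
s=\min(n-1,d),\qquad N_k(s)=\binom{s+k}{s}-1,\qquad
\beta_m=\binom{s+m}{s+1}-m-s(n+d-s).
\end{equation}
Thus $s$ is the dimension spanned by $n$ generic points. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $n\ge2$, and let $X$ be generic.
\begin{enumerate}
\item[(a)] Let $m$ be the least integer with $N_m(s)>ns$, and let $\phi$ be regular of order $m$. Then
\[
\cC_n^{\rm us}(rX)=\big(\alpha^{\rm us}(X)+o(1)\big)\,r^{\beta_m}\quad\text{as }r\to0,
\qquad 0<\alpha^{\rm us}(X)<\infty .
\]
\item[(b)] Let $n\le d(d+1)/2+1$, and let $\phi$ be regular of order $4$. Then
\[
\cC_n^{\min}(rX)=\big(\alpha^{\min}(X)+o(1)\big)\,r^{\beta_4}\quad\text{as }r\to0,
\qquad 0<\alpha^{\min}(X)<\infty .
\]
\end{enumerate}
Here generic means outside the zero set of a nonzero polynomial that depends only on $n$ and $d$. For $n\le d+1$ every affinely independent $X$ is allowed. The amplitudes are given by (\ref{eq:alpha-general}).
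\end{theorem}

For $n=2$ we have $m=3$, $\beta_3=2-d$ and $\beta_4=5-d$, which is (\ref{eq:KA}). For a simplex, $n\le d+1$, the two exponents are
\[
\beta_3=\tfrac12(n-1)(n+2-2d),\qquad \beta_4=\beta_3+\binom{n+2}{3}-1 .
\]

The proof replaces the field by a polynomial with prescribed critical points. Reductions to polynomials underlie \cite{AL,GS,AGLS}, the earlier work \cite{NS} on complex zeros, and the theory of flat limits of kernel matrices \cite{BU}. To obtain an exact exponent we need the least degree of such a polynomial. We also need to know that in this least degree its Hessians are invertible, since otherwise the amplitude would vanish. Most of our work goes into these two facts.

Section~\ref{sec:asym} states the scaling limit and the interpolation theorem, and deduces Theorem~\ref{thm:main} from them. Section~\ref{sec:app} lists the consequences for $d=2$ and $d=3$. Section~\ref{sec:disc} discusses general $d$ and the limits of the result. The scaling limit is proved in Appendix~\ref{app:scaling}, and the interpolation theorem in Appendix~\ref{app:interp}.

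\section{Asymptotic expressions for $\cC_n$}\label{sec:asym}

\subsection{General formalism}

Suppose that the affine span of $X$ has dimension $s$, and identify it with $\R^s$. Let $P_k$ be the space of polynomials of degree at most $k$ on this span, taken modulo constants, so that $\dim P_k=N_k(s)$. We write $f_k$ for the homogeneous part of degree $k$ of $f$, and $\nabla^2f$ for its Hessian matrix. For a subspace $L\subset P_k$ put
\[
L(X)=\{f\in L:\ \nabla f(x_i)=0\ \text{for all }i\}.
\]
We say that $X$ is \emph{independent on $L$} if $L(X)$ has codimension $ns$ in $L$.

It costs nothing to allow more general weights in (\ref{eq:KR}). Choose sets $S_i\subset\{0,\dots,d\}$. Let $w_i(H)=|\det H|$ if the number of negative eigenvalues of $H$ lies in $S_i$, and $w_i(H)=0$ otherwise. These functions are continuous.

\begin{proposition}\label{prop:scaling}
Let $\phi$ be regular of order $m\ge3$, with $m\in\{3,4\}$ if $s<d$. Assume that
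\begin{enumerate}
\item[(H1)] $X$ is independent on $P_m$;
\item[(H2)] no nonzero $g\in P_{m-1}(X)$ has $\nabla^2g(x_i)$ positive semidefinite for all those $i$ with $S_i=\{0\}$.
\end{enumerate}
Then $r^{-\beta_m}\cC_n(rX)$ tends to a finite limit $\alpha(X)$ as $r\to0$. The limit is positive if some $a\in P_m(X)$ has $w_i(\nabla^2a(x_i))>0$ for all $i$. When $s=d$,
\begin{equation}\label{eq:alpha}
\alpha(X)=\int_{P_m}p(a_m)\prod_{i=1}^n\delta\big(\nabla a(x_i)\big)\,w_i\big(\nabla^2a(x_i)\big)\,da .
\end{equation}
Here $da$ is Lebesgue measure on the coefficients, and $p$ is the density of the Taylor polynomial of degree $m$ of $\phi-\phi(0)$.
\end{proposition}

For the unsigned density, (H2) says that $P_{m-1}(X)=0$. The hypotheses will be checked with the next result.

\begin{theorem}\label{thm:interp}
Let $k\ge3$, and let $X$ consist of $n$ generic points of $\C^s$. Then, for complex polynomials,
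\[
\dim P_k(X)=\max\big(N_k(s)-ns,\,0\big).
\]
If this number is positive, a generic member of $P_k(X)$ has an invertible Hessian at every $x_i$.
\end{theorem}

The same then holds over $\R$. Indeed, real configurations are Zariski dense, and for real $X$ the real polynomials are Zariski dense in $P_k(X)$. The dimension formula is an analogue of the Alexander--Hirschowitz theorem \cite{AH} and of its extension \cite{BO2}. In those theorems the value of the polynomial is also prescribed at each point.

\subsection{The unsigned density}

We prove Theorem~\ref{thm:main}(a). Since $N_2(s)=s(s+3)/2\le s(s+1)\le ns$, we have $m\ge3$. If $s<d$, then $n=s+1$ and $N_3(s)>s(s+1)$, so $m=3$.

Theorem~\ref{thm:interp} with $k=m$ gives (H1), together with a polynomial that makes the amplitude positive. If $m\ge4$, the same theorem with $k=m-1$ gives (H2). If $m=3$, then (H2) holds because the gradient of a quadratic polynomial is affine and $X$ spans $\R^s$. Proposition~\ref{prop:scaling} now gives the result.

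All conditions used here and in the next subsection are invariant under invertible affine maps. For $n\le d+1$ they therefore hold for every affinely independent $X$.

\subsection{The density of minima}

We prove Theorem~\ref{thm:main}(b) by taking $m=4$. The assumption implies $n\le s(s+1)/2+1$. Hence
\[
N_4(s)-ns\ge \tfrac1{24}\,s(s^3-2s^2+23s+26)>0,
\]
and (H1) follows from Theorem~\ref{thm:interp}.

For (H2), let $g\in P_3(X)$ have positive semidefinite Hessians on $X$. Along the line $x_i+\tau(x_j-x_i)$, the derivative of $g$ has the form $c\,\tau(1-\tau)$. The second derivatives at $\tau=0$ and $\tau=1$ are $c$ and $-c$, so $c=0$. By semidefiniteness, $x_j-x_i$ lies in the kernel of $\nabla^2g(x_i)$. These differences span $\R^s$, so $\nabla^2g$ vanishes on $X$. Being affine, it vanishes identically. Therefore $g=0$ in $P_3$.

It remains to find a quartic with nondegenerate minima on $X$. Quadratic polynomials, with constants included, form a space of dimension $\binom{s+2}{2}\ge n+s$. On this space the value and gradient at one point, and the values at $n-1$ further generic points, are independent functionals. Thus, if $q_1,q_2,\dots$ is a basis of the quadratics vanishing on $X$, their gradients span $\R^s$ at each $x_i$. The quartic $\sum_l q_l^2$ is critical at each $x_i$, with positive definite Hessian. This completes the proof of Theorem~\ref{thm:main}.

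\section{Applications in two and three dimensions}\label{sec:app}

From now on $\phi$ is regular of every order and shapes are generic. We say that a cluster attracts, is neutral, or repels according as its exponent is negative, zero, or positive. Section~\ref{sec:disc} shows that all clusters larger than those tabulated below repel.

\subsection{Two dimensions, $d=2$}

The exponents given by Theorem~\ref{thm:main} are
\[
\begin{array}{l|rrrrrrrrr}
n&2&3&4&5&6&7&8&9&10\\\hline
\text{unsigned}&0&1&-1&6&4&16&14&12&30\\
\text{minima}&3&10&8&&&&&&
\end{array}
\]
The restriction $n\le4$ for minima cannot be dropped. Take five generic points whose conic is an ellipse; such shapes form an open set. Hypotheses (H1) and (H2) hold with $m=4$. On the ellipse a quartic is a trigonometric polynomial of degree at most four, so it has at most four strict minima there. The integral (\ref{eq:alpha}) therefore vanishes, and $\cC_5^{\min}(rX)=o(r^{\beta_4})$.

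\subsection{Three dimensions, $d=3$}

Here we obtain
\[
\begin{array}{l|rrrrrrrrrrr}
n&2&3&4&5&6&7&8&9&10&11&12\\\hline
\text{unsigned}&-1&-1&0&-3&-6&10&7&4&1&-2&29\\
\text{minima}&2&8&19&16&13&10&&&&&
\end{array}
\]
Thus critical points attract exactly for $n=2,3,5,6,11$. For $n=6$ and $n=11$ the space $P_m(X)$ is spanned by a single polynomial $f$. By (\ref{eq:alpha}), only the patterns of Morse indices of $f$ and $-f$ contribute at leading order. The shape of such a cluster therefore determines the types of its points in the limit, up to the symmetry $\phi\to-\phi$.

For $n=7$ the two exponents agree. So a shrinking cluster of seven critical points consists entirely of minima with a positive limiting probability. For six points that probability is of order $r^{19}$.

\section{Discussion}\label{sec:disc}

In every dimension $d\ge2$ there is a largest cluster size that does not repel, namely
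\[
n_*=\Big\lfloor \frac1d\Big[\binom{2d+1}{d}-2\Big]\Big\rfloor .
\]
It equals $4,11,31,92$ for $d=2,3,4,5$. To prove this, note that $n=n_*$ has $s=d$ and $m=d+1$, so that $\beta_m=N_{d+1}(d)-d-n_*d\le0$. For $n>n_*$ we have $m\ge d+2$ and $nd\le\binom{d+m}{d}-2$. Since $\binom{d+m}{d+1}=\frac{m}{d+1}\binom{d+m}{d}$,
\[
\beta_m\ge\frac1{d+1}\binom{d+m}{d}-m+2\ge\frac1{d+1}\binom{d+m}{2}-m+2>0 .
\]

The extra power $r^3$ for minima in (\ref{eq:KA}) now has a simple meaning. A cubic cannot have two nondegenerate minima, so the cluster must be produced by a quartic. This costs one power of $r$ for each of the $N_3(s)$ coefficients of a cubic, and $N_3(1)=3$. In the range of Theorem~\ref{thm:main}(b), the extra exponent is $N_3(s)$ while $ns<N_3(s)$. After that it is zero, because a quartic is needed in any case.

Our results concern short range only, and the convergence is not claimed to be uniform in the shape. Nearly degenerate shapes may dominate integrals of $\cC_n$, such as factorial moments in a small ball. For larger clusters of minima, Proposition~\ref{prop:scaling} gives a sufficient criterion for each shape, but we have no general formula. Monochromatic waves would require a different interpolation theorem.

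\appendix
\section{Derivation of the scaling limit}\label{app:scaling}

We prove Proposition~\ref{prop:scaling}. By homogeneity we may choose orthonormal coordinates $(y,z)\in\R^s\times\R^{d-s}$ in which $x_i=(y_i,0)$. If $s=d$, every object involving $z$ is absent. Constants may depend on $X$ and on the law of $\phi$, and $0<r\le1$.

Let $\xi=(\xi_\nu)_{1\le|\nu|\le m}$ be the Taylor coefficients of $\phi$ at $0$, with density $p$. Gaussian regression gives
\[
\phi(x)-\phi(0)=\sum_\nu\xi_\nu e_\nu(x)+\chi(x).
\]
Each $e_\nu$ is a deterministic $C^{m+1}$ function with the same $m$-jet at $0$ as $x^\nu$. The field $\chi$ is independent of $\xi$ and has zero $m$-jet. Let $\|\chi\|$ be its $C^{m+1}$ norm on a ball about $0$ containing $X$. All moments of $\|\chi\|$ are finite by Fernique's theorem. Put $R=|\xi|+\|\chi\|$.

\subsection*{Rescaling}

Write $\xi=D_r\zeta$, with $D_r$ diagonal. It multiplies the coefficient of $y^\nu$ by $r^{m-|\nu|}$, multiplies the coefficient of $z_ly^\nu$ with $|\nu|\le2$ by $r^{2-|\nu|}$, and leaves the others unchanged. The polynomial with coefficients $\zeta$ determines three objects:
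\begin{itemize}
\item its restriction $a(y)\in P_m$ to $z=0$;
\item the part $b(y)$ of degree at most two of its $z$-gradient on $z=0$;
\item its $zz$-Hessian $c$ at the origin.
\end{itemize}
Taylor's formula gives
\begin{align}
U_r&:=\big(r^{1-m}\nabla_y\phi(rx_i),\ r^{-2}\nabla_z\phi(rx_i)\big)_i
=\big(\nabla a(y_i),\,b(y_i)\big)_i+O(rR),\label{eq:U}\\
W_{r,i}&:=\begin{pmatrix}r^{2-m}\phi_{yy}&r^{1-m/2}\phi_{yz}\\ r^{1-m/2}\phi_{zy}&\phi_{zz}\end{pmatrix}(rx_i)
=\begin{pmatrix}\nabla^2a&r^{2-m/2}\nabla b\\ r^{2-m/2}\nabla b^t&c\end{pmatrix}(y_i)+O(rR).\label{eq:W}
\end{align}
The errors are linear in $(\xi,\chi)$, and $|\xi|\le|\zeta|$. Thus $U_r=E_r\zeta+O(r\|\chi\|)$, where the last term does not depend on $\zeta$. The linear maps $E_r$ converge to the map $E\zeta=(\nabla a(y_i),b(y_i))_i$.

The map $E$ is onto. For the $a$-part this is (H1). For the $b$-part it holds because the $y_i$ are affinely independent when $s<d$. In particular the gradients at $rX$ have a nondegenerate law for small $r$. Also, $W_{r,i}$ tends to a matrix $W_{0,i}(\zeta)$, since $m\le4$ whenever $b$ is present.

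The matrices $W_{r,i}$ and $H(rx_i)$ are congruent, and $w_i(H(rx_i))=r^{(m-2)s}w_i(W_{r,i})$. The powers of $r$ coming from $\det D_r$, from the delta functions and from the weights add up to
\[
\sum_{j=1}^{m-1}N_j(s)+(d-s)(s+2)-n\big[(m-1)s+2(d-s)\big]+n(m-2)s .
\]
The first sum is $\binom{s+m}{s+1}-m$, and $n=s+1$ if $s<d$. The total is therefore $\beta_m$, and
\begin{equation}\label{eq:exact}
r^{-\beta_m}\cC_n(rX)=\E_\chi\int p(D_r\zeta)\,\delta(U_r)\prod_iw_i(W_{r,i})\,d\zeta .
\end{equation}

\subsection*{Passing to the limit}

Split $\zeta=\zeta_0+\zeta_1$, with $\zeta_0\in\ker E$ and $\zeta_1\perp\ker E$. For small $r$ the delta function determines $\zeta_1$ from $(\zeta_0,\chi)$. This value tends to zero, and the Jacobian factor, which is deterministic, tends to $\det(EE^t)^{-1/2}$. So the integrand in $(\zeta_0,\chi)$ converges pointwise.

To dominate it, we claim that
\begin{equation}\label{eq:coercive}
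|\zeta|\le CR\qquad\text{whenever }U_r=0\text{ and }\prod_iw_i(W_{r,i})\neq0 .
\end{equation}
The coordinates left unchanged by $D_r$ are bounded by $R$. The others are the coefficients of the affine part of $b$ and of $g=a-a_m\in P_{m-1}$. By (\ref{eq:U}), the affine part of $b$ is $O(R)$ at the spanning points $y_i$, so its coefficients are $O(R)$. For $g$, consider
\[
\Phi(g)=\sum_i|\nabla g(y_i)|+\sum_{i:\,S_i=\{0\}}\max\big(0,-\lambda_{\min}\nabla^2g(y_i)\big).
\]
By (\ref{eq:U}) and (\ref{eq:W}), $\Phi(g)=O(R)$. The function $\Phi$ is continuous and positively homogeneous of degree one. By (H2) it vanishes only at $g=0$. Hence $|g|\le C\Phi(g)$, which proves (\ref{eq:coercive}).

For every $M$ we have $p(\xi)\le C_M(1+|\xi|)^{-M}$. By (\ref{eq:coercive}), $1+|\zeta|\le C(1+|\xi|)(1+\|\chi\|)$ on the support of the integrand. The product of the weights is at most $C(|\zeta|+\|\chi\|)^{nd}$. For large $M$ the integrand is therefore bounded by the integrable function
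\[
C(1+\|\chi\|)^{M+nd}(1+|\zeta_0|)^{nd-M}.
\]
By dominated convergence, (\ref{eq:exact}) tends to the finite number
\begin{equation}\label{eq:alpha-general}
\alpha(X)=\det(EE^t)^{-1/2}\int_{\ker E}p(D_0\zeta)\prod_iw_i\big(W_{0,i}(\zeta)\big)\,d\zeta ,
\end{equation}
where $D_0=\lim_{r\to0}D_r$. For $s=d$ this is (\ref{eq:alpha}). If $a$ is as in the proposition, the continuous integrand is positive at a point with this $a$, with $b=0$ and with $c$ the identity matrix. Then $\alpha(X)>0$. \qed

\section{Proof of the interpolation theorem}\label{app:interp}

We work over $\C$ and write $d$ for the number of variables. For $d=1$ the theorem is immediate, since $f'$ is an arbitrary polynomial of degree at most $k-1$. So let $d\ge2$, and let $\cF_k$ denote the space of forms of degree $k$.

\subsection{Preliminaries}\label{app:prelim}

We use two published results on forms of degree $k$ in $d$ variables. In both, $Z$ consists of $q$ generic points.

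\medskip\noindent
\textbf{(AH)} \cite{AH}; see also \cite[Theorem 1.1 and Section 3]{BO1}. For $k\ge3$,
\[
\dim\cF_k(Z)=\max(\dim\cF_k-qd,\,0),
\]
unless $(k,d,q)$ is $(3,5,7)$, $(4,3,5)$, $(4,4,9)$ or $(4,5,14)$. In the last case $\cF_4(Z)$ is spanned by the square of a nondegenerate quadratic form.

\medskip\noindent
\textbf{(B)} \cite[Theorem 1.1]{Ba}; see also \cite[Section 1]{COV}. Let $k\ge4$ and $qd<\dim\cF_k$. A generic member of $\cF_k(Z)$ has finitely many singular points in $\mathbb P^{d-1}$, unless $(k,d,q)$ is $(6,3,9)$ or $(4,4,8)$.

\medskip
Write $N_k(d)=n_k(d)\,d+\epsilon_k(d)$ with $1\le\epsilon_k(d)\le d$. We prove two statements, for $k\ge3$ and a generic configuration $X$ of $n_k(d)$ points.
\begin{enumerate}
\item[(S1)] $X$ is independent on $P_k$, and a generic $f\in P_k(X)$ has invertible Hessians on $X$.
\item[(S2)] For generic $z$, the map $f\mapsto\nabla f_k(z)$ is injective on $P_k(X)$.
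\end{enumerate}
They imply Theorem~\ref{thm:interp}. For $n\le n_k$, delete points from $X$. For $n>n_k$, note that $\kappa^{1-k}\nabla f(\kappa z)\to\nabla f_k(z)$ as $\kappa\to\infty$, so that one additional point leaves no solution.

We argue by degeneration, in the spirit of the Horace method \cite{AH,BO1}. Write $L\Rightarrow_jL'$ if $L'$ is a limit, in the Grassmannian, of spaces obtained by linear changes of variables from spaces $L(Y)$, where $Y$ consists of $j$ points independent on $L$. This relation is transitive, with the indices adding. Consider the following properties of a space $L$.
\begin{itemize}
\item \emph{$n$ points kill $L$}: $L(X)=0$ for some configuration $X$ of $n$ points.
\item \emph{$L$ is good for $n$ points}: some such $X$ is independent on $L$, and some $f\in L(X)$ has a Hessian of rank at least $d-1$ at a point of $X$.
\end{itemize}
Both are open conditions on $L$ and are invariant under linear changes of variables. So if $L\Rightarrow_jL'$ and $L'$ has one of them for $n$ points, then $L$ has it for $n+j$ points.

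The basic step sends a point to infinity. Let $B\subset\cF_k$, and let $z$ be independent on $B$. Imposing the point $\kappa z$ and letting $\kappa\to\infty$ gives
\begin{equation}\label{eq:infty}
P_{k-1}\oplus B\ \Rightarrow_1\ P_{k-1}\oplus B(z).
\end{equation}
Statement (S2) says that $n_k$ points kill $P_{k-1}\oplus\cF_k(z)$. It therefore follows if we kill $P_k$ with $n_k+1$ points by a chain of steps that begins with (\ref{eq:infty}).

\subsection{The critical set of a generic solution}

Let $k\ge3$, $n\ge1$ and $nd<N_k$. Let $\Omega$ be the open set of configurations of $n$ distinct points on which $\dim P_k(X)$ is minimal. Then
\[
I=\{(X,f):\ X\in\Omega,\ f\in P_k(X)\}
\]
is a vector bundle of positive rank over $\Omega$. It is irreducible and invariant under permutations of the points. Hence, at a generic point of $I$, all the matrices $H_i=\nabla^2f(x_i)$ have the same corank $\gamma$. The first part of the next proof adapts Terracini's argument on contact loci; see \cite{CC} and \cite[Lemma 2.3]{BO1}.

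\begin{lemma}\label{lem:contact}
Let $(X,f)\in I$ be generic. The critical set of $f$ is smooth of dimension $\gamma$ at each $x_i$. Moreover:
\begin{enumerate}
\item[(i)] if $\gamma=0$, then $X$ is independent on $P_k$;
\item[(ii)] $\gamma\ne1$;
\item[(iii)] either all the values $f(x_i)$ are equal, or $n\le(k-1)^{d-\gamma}$.
\end{enumerate}
In particular, (S1) holds if $P_k$ is good for $n_k$ points.
\end{lemma}

\begin{proof}
A tangent vector $(\dot X,g)$ to $I$ satisfies $\nabla g(x_i)+H_i\dot x_i=0$ for all $i$. The solutions of these equations form a space of dimension at most $nd+\dim P_k(X)=\dim I$. They are therefore exactly the tangent vectors. The differential of the projection $(X,f)\mapsto f$ thus has kernel $\bigoplus_i\ker H_i$ and image
\[
T=\{g\in P_k:\ \partial_vg(x_i)=0\text{ for all }i\text{ and all }v\in\ker H_i\}.
\]
If $\gamma=0$, this differential is bijective, so $nd+\dim P_k(X)=N_k$. This proves (i).

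In general the projection has constant rank near $(X,f)$. Its fibre is then a manifold near $X$, along which $T$ does not change. Locally this fibre is the product of the germs of the critical set of $f$ at the points $x_i$. Each germ is therefore smooth of dimension $\gamma$, with tangent spaces $\ker\nabla^2f$. Every $g\in T$ has zero derivative along it. Let $\Gamma_i$ be the irreducible component of the critical set through $x_i$. We have shown that
\begin{equation}\label{eq:const}
\text{every $g\in T$ is constant on every $\Gamma_i$.}
\end{equation}

For (ii), suppose that $\gamma=1$, and let $v_i$ span $\ker H_i$. The polynomials of degree at most $k-1$, with constants included, form a space of dimension $D=\binom{d+k-1}{d}$. We first check that $n+d\le D$. From $nd\le\binom{d+k}{d}-2$ we get $n\le(1/k+1/d)D-2/d$. So it suffices that
\[
(1-1/k-1/d)D\ge d-2/d .
\]
For $d=2$ the left side is at least $D/6\ge1$. For $d\ge3$ it is at least $(d+1)(d+2)/6\ge d$.

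Since $X$ is generic, the functionals $g(x_1),\dots,g(x_n)$ and the components of $\nabla g(x_1)$ are independent on that space. Choose a subspace $G$ of dimension $n+1$ on which $g(x_1),\dots,g(x_n),\partial_{v_1}g(x_1)$ are coordinates. No nonzero member of $G$ vanishes on all the curves $\Gamma_i$.

Choose an affine function $\ell$ that is nonconstant on each $\Gamma_i$ and has a zero on each. A generic $\ell$ will do. Some nonzero $g\in G$ satisfies the $n$ equations $\partial_{v_i}(\ell g)(x_i)=0$. By (\ref{eq:const}), $\ell g$ is constant on each $\Gamma_i$, and the constant must be zero. Hence $g$ vanishes on every $\Gamma_i$, a contradiction.

For (iii), irreducibility and symmetry show that the values $f(x_i)$ are all equal or pairwise distinct. In the second case the $\Gamma_i$ are disjoint. A generic affine subspace of dimension $d-\gamma$ then meets the critical set in at least $n$ isolated points. B\'ezout's inequality bounds their number by $(k-1)^{d-\gamma}$.

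Finally, if $P_k$ is good for $n$ points, then $\gamma\le1$ by semicontinuity. Hence $\gamma=0$ by (ii), and (i) applies.
\end{proof}

The lemma settles four small cases:
\begin{equation}\label{eq:small}
(k,d,n_k)=(3,2,4),\quad(3,3,6),\quad(4,3,11),\quad(4,4,17).
\end{equation}
If the critical values were all equal to $c$, homogenizing $f-c$ would give a nonzero form in $d+1$ variables singular at $n_k$ generic points. This contradicts (AH). In each case $n_k>(k-1)^{d-2}$, so (iii) gives $\gamma\le1$, and (S1) follows.

In all four cases $\epsilon_k=1$, so (S2) only asks that $P_{k-1}(X)=0$. For $k=3$ this holds because $X$ spans $\C^d$ affinely. For $k=4$ it follows from the cubic case, which we prove next, since $n_4>n_3$.

\subsection{Cubics}

We use induction from $d'=d-2\ge2$ to $d$, starting from the first two cases of (\ref{eq:small}). Restriction to a subspace of small codimension was used for singular cubics in \cite{BO1}. The monomial degenerations below are related to those of \cite{Dr}.

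Denote the variables by $\bt=(t,u)$ and $y=(y_1,\dots,y_{d'})$. Let $\be_i$ be the unit vectors of $\C^{d'}$. Put $V=\langle t,u\rangle$ and $S^2V=\langle t^2,tu,u^2\rangle$. Fix distinct nonzero numbers $\tau_i$, and put $c_i=(1,\tau_i)$ and $\ell_i=\tau_it-u$.

\begin{lemma}\label{lem:split}
Let $0\le\sigma<p\le d'$ and $h=p-\sigma$. Then $P_3\Rightarrow_{p+2}\cA\oplus\cR$, by a chain beginning with (\ref{eq:infty}), where
\[
\cA=\{a(y)\in P_3:\ a_3(\be_i)=0\text{ for }h<i\le p\},\qquad
\cR=S^2V\oplus\cR',\qquad \cR'=\bigoplus_{|\nu|\le2}V_\nu\,y^\nu .
\]
The subspaces $V_\nu\subset V$ equal $V$ for $|\nu|\le1$. They are one-dimensional exactly for the monomials $y_iy_j$ with $2\le i\le p<j$, and $y_1y_i$ with $h<i\le p$. In both cases $V_\nu=\langle\ell_i\rangle$.
\end{lemma}

\begin{proof}
All points are sent to infinity, so $P_2$ is untouched and we follow only the cubic forms. The two points $(1,0;0)$ and $(0,1;0)$ leave the forms
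\[
tu\sum_j\lambda_jy_j+\sum_{i\le j}(\bt\cdot q_{ij})\,y_iy_j+F(y),\qquad q_{ij}=q_{ji}\in\C^2 .
\]
Next impose the points $(c_i;\be_i)$ for $i\le h$. The $h+2$ vectors used so far are linearly independent. They are therefore independent on $\cF_3$, since in a basis containing them they delete disjoint sets of monomials. The new conditions read
\[
q_{ii}=-\lambda_i(\tau_i,1),\qquad F(\be_i)=\tau_i\lambda_i,\qquad
\tau_i\lambda_j+c_i\cdot q_{ij}+\partial_jF(\be_i)=0\quad(j\ne i).
\]
They can be solved for every $F$, because any two of the $c_i$ are linearly independent. If $F=0$, the possible $q$ are those with
\[
q_{ij}=0\quad(i,j\le h),\qquad
\tau_i^{-1}c_i\cdot q_{ij}=\tau_1^{-1}c_1\cdot q_{1j}\quad(2\le i\le h<j).
\]
If also $q=0$, then $\lambda=0$, since $h\ge1$.

Now scale $\bt$ to zero, which retains the parts of lowest order in $\bt$. The limit consists of the forms with $\lambda=0$, with $F$ arbitrary, and with $q$ as just described. Then scale $y_1$ to infinity. This replaces the second group of equations by $c_i\cdot q_{ij}=0$ for $2\le i\le h<j$.

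Finally impose the points $(\kappa c_i;\be_i)$ for $h<i\le p$. Their conditions are
\[
q_{ii}=0,\qquad F(\be_i)=0,\qquad c_i\cdot q_{ij}+\kappa^{-1}\partial_jF(\be_i)=0\quad(j\ne i).
\]
Let $\kappa\to\infty$. The limiting equations are independent of one another and of the previous ones. Indeed, each $q_{ij}$ with $i\ne j$ that they involve is subject at most to the two equations $c_i\cdot q_{ij}=0$ and $c_j\cdot q_{ij}=0$. Their solutions, together with $P_2$, form $\cA\oplus\cR$.
\end{proof}

The next two lemmas treat the two summands. We abbreviate $n'=n_3(d')$ and $\epsilon'=\epsilon_3(d')$.

\begin{lemma}\label{lem:trace}
Assume (S1) for cubics in $d'$ variables, and let $\sigma\le\epsilon'$. A generic configuration $Y$ of $n'$ points in $\C^{d'}$ is independent on $\cA$, so $\dim\cA(Y)=\epsilon'-\sigma$. If $\sigma<\epsilon'$, some member of $\cA(Y)$ has invertible Hessians on $Y$.
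\end{lemma}

\begin{proof}
Let $K=P_3(Y)$, of dimension $\epsilon'$. Since $n'>d'$, the map $a\mapsto a_3$ is injective on $K$. Hence the equations $a_3(z_i)=0$ at up to $\epsilon'$ generic vectors $z_i$ are independent on $K$.

For $\epsilon'\ge2$, generic $z_1,\dots,z_{\epsilon'-1}$ determine a solution $[a]\in\mathbb PK$. We claim that this solution is generic in $\mathbb PK$. Its variation satisfies $\dot a_3(z_i)=-\nabla a_3(z_i)\cdot\dot z_i$, so it is enough to show that each $\nabla a_3(z_i)\ne0$. Fixing the other points leaves a pencil of cubic forms $\langle F,G\rangle$. The vector $\nabla a_3(z_i)$ is a nonzero multiple of $\nabla(F/G)(z_i)$, which is nonzero at a generic $z_i$. This proves the claim, and by (S1) the solution has invertible Hessians on $Y$.

Since $\sigma\le d'$, a linear change of variables takes $z_1,\dots,z_\sigma$ to $\be_{h+1},\dots,\be_p$. The assertions thus hold for one $Y$, and by openness for generic $Y$.
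\end{proof}

\begin{lemma}\label{lem:vertical}
Suppose that $p\ge3$, or that $p=2$, $\sigma=0$ and $d'\le3$. For any number of generic points $x_i\in\C^d$, the map $b\mapsto(\nabla_{\bt}b(x_i))_i$ has maximal rank both on $\cR'$ and on $\cR$.
\end{lemma}

\begin{proof}
List the nonzero blocks $V_\nu y^\nu$ in decreasing lexicographic order, with
\[
y_{p+1}>\dots>y_{d'}>y_1>y_p>\dots>y_2 .
\]
The last block is $V\cdot1$. The one-dimensional blocks carry the lines $\ell_p,\dots,\ell_2$, repeated $d'-p$ times, followed by $\ell_p,\dots,\ell_{h+1}$. By the assumption, successive lines in this sequence are different.

Choose weights $\omega_j$ that induce this order on the monomials present. Impose $\nabla_{\bt}b=0$ at the point $\bt=0$, $y_j=\kappa^{\omega_j}$, and let $\kappa\to\infty$. These are two independent conditions, and they do not affect $S^2V$. Their limit acts on the list as follows.
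\begin{itemize}
\item If the first block is $V$, it is deleted.
\item If the first block is a line $\langle\ell\rangle$, it is deleted, and the second block is intersected with $\langle\ell\rangle$.
\end{itemize}
Successive lines in the new list are still different. By semicontinuity it suffices to prove the lemma for the new list. Repeating the step, and changing coordinates in $V$, we reduce $\cR'$ to $\langle t,u\rangle$ or to $\langle t,u,ty^\nu\rangle$ with $\nu\neq0$. For these two spaces the assertion is clear.

Now add $S^2V$. Two points with different $\bt$ impose four independent conditions on $V\oplus S^2V$. Three generic points leave no solution in either space. Indeed, $\partial_ub\in\langle1,t,u\rangle$ must vanish identically, and then so must $\partial_tb\in\langle1,t,y^\nu\rangle$.
\end{proof}

We can now make the induction step. Put
\[
p_0=n_3(d)-n'-2,\qquad \Delta=\epsilon_3(d)-\epsilon',\qquad \sigma_0=\max(0,1-\Delta).
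\]
From $N_3(d)/d=(d^2+6d+11)/6$ we obtain the following values.
\[
\begin{array}{c|cccc}
d'\bmod6&\epsilon'&\Delta&p_0&\sigma_0\\\hline
0&5d'/6&1-d'/3&(2d'+3)/3&d'/3\\
1&d'&(2-2d')/3&(2d'+4)/3&(2d'+1)/3\\
2&d'/2&1&(2d'+2)/3&0\\
3&d'/3&2+2d'/3&2d'/3&0\\
4&d'/2&(d'+5)/3&(2d'+1)/3&0\\
5&d'&2&(2d'+2)/3&0
\end{array}
\]
For all $d'\ge2$ we have $\sigma_0<p_0\le d'$ and $\sigma_0<\epsilon'$. Also $p_0\ge3$, except for $d'=2,3$, where $p_0=2$ and $\sigma_0=0$. Counting dimensions in Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:dimR}
\dim\cR=2n'+\Delta+\sigma-(p-p_0)d .
\end{equation}

\emph{Proof of (S1).} Take $(p,\sigma)=(p_0,\sigma_0)$, so that $\dim\cR>2n'$. Take $n'$ generic points of $\C^d$, and let $Y$ be their projections to $\C^{d'}$. The gradient conditions on $\cA\oplus\cR$ are block triangular, because $\cA$ does not depend on $\bt$. They are independent by Lemmas~\ref{lem:trace} and~\ref{lem:vertical}.

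Some $b\in\cR$ has $\nabla_{\bt}b=0$ at these points and a nonzero component in $S^2V$. If $\dim\cR'\ge2n'$, this component can be prescribed at will. Otherwise no nonzero solution lies in $\cR'$, and any nonzero solution will do.

Choose $a'\in\cA$ such that $a'+b$ is critical at all the points. Choose $a\in\cA(Y)$ with invertible Hessians. Then $\kappa a+a'+b$ is critical at all the points. For large $\kappa$, the $yy$-block of its Hessian at any of them is invertible. The Schur complement of this block tends to $\nabla_{\bt}^2b\neq0$. So the Hessian has rank at least $d'+1=d-1$.

Thus $\cA\oplus\cR$ is good for $n'$ points, and $P_3$ is good for $n'+p_0+2=n_3(d)$ points. Lemma~\ref{lem:contact} gives (S1).

\medskip
\emph{Proof of (S2).} If $d'\equiv0,1,2,5\pmod 6$, then $\Delta\le2$. Take $(p,\sigma)=(p_0,0)$ and $n'+1$ generic points, and let $a+b\in\cA\oplus\cR$ be critical at them. By (\ref{eq:dimR}) and Lemma~\ref{lem:vertical}, $b=0$. By the induction hypothesis, $a=0$.

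If $d'\equiv3,4\pmod6$, take $(p,\sigma)=(p_0+1,\epsilon')$. The table shows that $\sigma<p\le d'$ and $p\ge3$. Now $\dim\cR=2n'+\epsilon_3(d)-d\le2n'$. So $n'$ generic points force $b=0$ by Lemma~\ref{lem:vertical}, and then $a=0$ by Lemma~\ref{lem:trace}.

In both cases we have used $n_3(d)+1$ points in a chain beginning with (\ref{eq:infty}). This proves (S2), and completes the case of cubics.

\subsection{Higher degrees}

Let $k\ge4$, and assume (S1) and (S2) in degree $k-1$. The pairs $(k,d)=(4,3),(4,4)$ were settled in (\ref{eq:small}). We postpone $(4,5)$. Write
\[
\epsilon=\epsilon_{k-1}(d),\qquad \dim\cF_k=qd+\mu,\qquad 0\le\mu<d,
\]
and note that $q\ge1$. Let $B=\cF_k(Z)$ for $q$ generic points $Z$. By (AH), $\dim B=\mu$, and $b\mapsto\nabla b(x)$ is injective on $B$ for generic $x$. By (\ref{eq:infty}), $P_k\Rightarrow_qP_{k-1}\oplus B$.

We claim that for any linearly independent linear forms $\ell_1,\dots,\ell_\epsilon$,
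\begin{equation}\label{eq:AB}
P_{k-1}\oplus B\ \Rightarrow_{n_{k-1}}\ A\oplus B,\qquad A=\ell_1^{k-2}\langle\ell_1,\dots,\ell_\epsilon\rangle .
\end{equation}
Impose a generic configuration $Y$ of $n_{k-1}$ points. By (S1), the solutions project onto $B$, with kernel $P_{k-1}(Y)$. Scaling all variables to infinity retains the leading forms. By (S2) the limit is $A_0\oplus B$, where $A_0\subset\cF_{k-1}$ has dimension $\epsilon$ and has independent gradients at a generic point $z$. Moving $Y$ by a linear map transforms $A_0$ and leaves $B$ unchanged.

Choose a basis $g_1,\dots,g_\epsilon$ of $A_0$ with $g_1(z)=1$ and $g_j(z)=0$ for $j>1$. By Euler's identity there are linear coordinates $w_1,\dots,w_d$ with $z=(1,0,\dots,0)$ in which
\[
g_j=w_1^{k-2}w_j+\text{terms of order at least two in }w_2,\dots,w_d .
\]
Scaling $w_2,\dots,w_d$ to zero shows that $A$ is a limit of linear transforms of $A_0$. This proves (\ref{eq:AB}). Wherever $\ell_1\ne0$, the gradient maps $A$ isomorphically onto $\langle\ell_1,\dots,\ell_\epsilon\rangle$.

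\medskip
\emph{The case $\epsilon+\mu\le d$.} Here $n_k=q+n_{k-1}$. The space $P_{k-1}\oplus B$ is good for $n_{k-1}$ points, because $P_{k-1}$ is. This gives (S1). For generic $\ell_j$, one generic point kills $A\oplus B$. This gives (S2).

\medskip
\emph{The case $\epsilon+\mu>d$.} Here $n_k=q+n_{k-1}+1$ and $\mu\ge1$. The pair $(k,d)=(6,3)$ does not occur, since it has $\epsilon=\mu=1$. By (B), some $b\in B$ has finitely many singular points in $\mathbb P^{d-1}$.

Choose a generic $x$, take $\ell_1=\nabla b(x)$, and take the other $\ell_j$ generic. Then $\ell_1(x)=kb(x)\neq0$. Since $\mu+\epsilon-1\ge d$, the point $x$ is independent on $A\oplus B$. The space $(A\oplus B)(x)$ projects isomorphically onto a subspace $B'\subset B$ that contains $b$. Passing to leading forms gives $P_k\Rightarrow_{n_k}B'$. One more point kills $B'$, which proves (S2).

Moreover, $b$ is a limit of polynomials $f\in P_k(X)$, with $X$ an independent configuration of $n_k$ points. By semicontinuity, the cone $\{\nabla f_k=0\}$ has dimension at most one for generic $(X,f)\in I$. This cone contains the asymptotic cone of each $\Gamma_i$, which has dimension $\gamma$. Hence $\gamma\le1$, and Lemma~\ref{lem:contact} gives (S1).

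\medskip
\emph{The pair $(k,d)=(4,5)$.} Here $n_3=10$, $\epsilon=5$ and $n_4=24$. Take $q=13$, so that $\dim B=5$ by (AH). The reduction (\ref{eq:AB}) and the proof of (S1) just given still apply, since the gradients of $A$ alone span $\C^5$.

For (S2), let $x$ be generic. By (AH), $B(x)=\langle Q^2\rangle$ with $Q$ a nondegenerate quadratic form. So the gradients of $B$ at $x$ form the annihilator of a vector $v\neq0$. This vector is not proportional to $x$, because some member of $B$ is nonzero at $x$. Choose coordinates in which $x$ and $v$ are the first and fifth unit vectors, and take $A=w_1^2\langle w_1,\dots,w_5\rangle$. Imposing $\kappa x$ with $\kappa\to\infty$ gives
\[
A\oplus B\ \Rightarrow_1\ w_1^2\langle w_1,\dots,w_4\rangle\oplus\langle Q^2\rangle .
\]
Since $Q$ depends on $w_5$, one generic point kills this space. We have used $13+10+1+1=25$ points, which proves (S2). The proof of Theorem~\ref{thm:interp} is complete. \qed

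\end{document}
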